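# Recovering Population Disparity from Audits of Small Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness audits of individual silos need not reveal the disparity of the pooled population. We ask how much is revealed when up to $r$ silos may be audited jointly. Each such coalition reports one number, the Wasserstein–Fréchet variance of its group score distributions, and the auditor also knows the subgroup counts. For bounded scores and silos of comparable size, we determine up to constants the best worst-case error for the population disparity, uniformly in the number of silos $d\ge 4r$. It is of order $r^{-1/2}$ for weighted averages of coalition audits, $(r\log r)^{-1/2}$ for arbitrary linear combinations, and $r^{-1}$ for unrestricted rules. The second rate is attained by an explicit extrapolation in the coalition size. The third is attained by minimizing, over partitions of the federation, a quantity that is always an upper bound on the population disparity. It cannot be improved, because a perfectly fair federation and one with disparity of order $1/r$ can produce identical audits for every coalition of at most $r$ silos. No regularity of the score distributions is assumed. In contrast, the two-group Cramér disparity is determined exactly by coalitions of at most four silos.

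## 1 Introduction

Institutions that cannot pool their records nationally may still be able to do so in small groups. A few hospitals may share a data agreement, or neighboring jurisdictions may commission a joint review. An outside auditor then sees the headline figure of each review, but none of the score distributions behind it.

Anonymous (n.d.) measures demographic disparity by the Wasserstein–Fréchet variance $U_2$ of the group score laws. That paper shows that silo-level values of $U_2$, and their averages, can be far from the population value. Its remedy is to have every silo release quantiles. It thus treats two extremes: an audit covers either one silo or all of them.

We study the range between these extremes. *How well do the audits of coalitions of at most $r$ silos determine the population audit, and how should they be combined?* The answer depends on the method of combination. To reach a tolerance $\varepsilon$, averaging needs coalitions of size $\varepsilon^{-2}$. The best linear correction saves exactly a factor $\log(1/\varepsilon)$. A nonlinear rule needs only size $\varepsilon^{-1}$, and no rule can manage with less.

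### 1.1 Why coalition audits can fail

Two obstacles remain even when every silo has the same demographic composition.

**Sampling fluctuation.** The score laws of a random coalition of size $r$ deviate from the population laws at scale $r^{-1/2}$. The disparity is a nonsmooth function of these laws, so the deviations do not cancel on average.

**Indivisible silos.** A type of silo makes up either none of a coalition or at least a fraction $1/r$ of it. The population mixture may lie in a range that no coalition can reproduce.

Three silos suffice to see the second effect. Each holds three individuals from each of two groups, scored from 0 to 4. Members of group 0 score 0 in silo 1 and score 3 in silos 2 and 3. Group 1 has the same three scores in every silo. The squared Wasserstein distances between the groups, for two choices of these scores, are as follows.

| Scores of group 1 | $\{1\}$ | $\{2\},\{3\},\{2,3\}$ | $\{1,2\},\{1,3\}$ | Population |
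|---|---|---|---|---|
| $0,3,3$ | 6 | 3 | 3/2 | 0 |
| $1,1,4$ | 6 | 3 | 3/2 | 2 |

All local and pairwise audits agree, yet only the first population satisfies demographic parity.

### 1.2 Extrapolation and balancing

Sampling fluctuation can be attacked in two ways. The first is to record the mean audit at several coalition sizes and extrapolate. We show that this curve is approximately a mixture of Gaussian smoothings of $x\mapsto x_+$, and that the smoothing can be partly undone. The second is to split the federation into blocs that each resemble the population. The auditor cannot see which blocs do, but does not need to. Every partition yields an upper bound, so it is enough to take the smallest.

### 1.3 Relation to prior work

Hamman & Dutta (2024) relate local and global fairness through partial information decomposition. Wang et al. (2023) bound global decision-level disparity by local disparity and a heterogeneity term. The singleton case of our bloc bound is a Wasserstein analogue of their inequality. To our knowledge, the information carried by coalitions of intermediate size has not been studied.

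The mean audit of a random coalition resembles a minibatch transport cost (Fatras et al., 2021), with silos in place of observations. Bellemare et al. (2017) contrast the sampling bias of Wasserstein and Cramér losses. Alvarez-Melis et al. (2022) assemble upper bounds on a transport cost from small subproblems. Richardson extrapolation is used for Wasserstein estimation by Chizat et al. (2020) and Genans & Wintenberger (2026). These works analyze particular estimators with access to the data, whereas we optimize over all rules that see only subproblem values.

In the binomial model, Jiao et al. (2018) show that a jackknife of fixed order with bounded coefficients does not change the order of the bias for nonsmooth functionals such as entropy. Our extrapolation has growing order and growing coefficients. Logarithmic gains from polynomial approximation, with lower bounds from moment matching, are due to Lepski et al. (1999) and Cai & Low (2011). Vinayak et al. (2019) obtain rates of a similar form for binomial mixtures. We borrow the moment-matching idea. It makes two experiments statistically close, which does not suffice here, since our audits are noiseless and must be matched exactly.

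We also use the cdf formula for $W_2^2$ in Bobkov & Ledoux (2019), which Vauthier et al. (2026) apply to federated estimation, and the zero-bias coupling of Goldstein & Reinert (1997). Our balancing argument combines the iterated rounding of Beck & Fiala (1981) with cells that are both short and light, as used for hinge losses by Andoni et al. (2020).

### 1.4 Contributions

**An optimal linear rule.** Explicit Chebyshev weights reduce the error from $r^{-1/2}$ to $(r\log r)^{-1/2}$. A randomized version uses at most $r$ audits, however large the federation is.

**An optimal certificate.** Every partition into blocs gives a valid upper bound on $U_2$. Some partition into blocs of at most $r$ silos gives a bound within $O(1/r)$ of $U_2$. Both rules allow arbitrary differences in demographic composition across silos.

**Matching lower bounds.** We construct federations with exactly equal observations and separated population disparities. All three rates in Table 1 are sharp.

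Table 1: **Optimal accuracy of coalition audits**, up to constants.

| Rule | Worst-case error | Coalition size for tolerance $\varepsilon$ |
|---|---|---|
| Weighted average | $r^{-1/2}$ | $\varepsilon^{-2}$ |
| Linear combination | $(r\log r)^{-1/2}$ | $\varepsilon^{-2}/\log(1/\varepsilon)$ |
| Unrestricted | $r^{-1}$ | $\varepsilon^{-1}$ |

**Organization.** Section 2 states the model and the main theorem. Sections 3 and 4 construct the rules, Section 5 gives the lower bounds, and Section 6 discusses scope. The longer proofs are in Appendices A–D.

## 2 Coalition audits and the population target

### 2.1 Data model and score laws

There are $d$ silos and a set $\mathcal S$ of $m\ge2$ sensitive groups. Silo $j$ has subgroup counts $n_{j,s}\ge0$, size $n_j=\sum_s n_{j,s}>0$, and arbitrary score laws $\nu_{j,s}$ on $[0,1]$. We assume $\max_j n_j\le K\min_j n_j$ for a fixed $K\ge1$.

A *coalition* is a nonempty set $T\subseteq[d]$. Write
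$$M_{j,s}=n_{j,s}\nu_{j,s},\qquad M_{T,s}=\sum_{j\in T}M_{j,s},\qquad n_T=\sum_{j\in T}n_j,\qquad P_{T,s}=M_{T,s}/n_T .$$
Let $\alpha_s(T)$ be the mass of $P_{T,s}$, and let $\nu_{T,s}=P_{T,s}/\alpha_s(T)$ be the pooled law of group $s$. Groups absent from $T$ are omitted. We drop $T$ from the notation when $T=[d]$, and drop $s$ to denote the tuple over all groups.

The audit of $T$ and the population target are
$$U(T):=\min_{\lambda}\sum_{s}\alpha_s(T)\,W_2(\nu_{T,s},\lambda)^2,\qquad U_2:=U([d]).$$
A minimizing law $\lambda$ is called a barycenter. Its quantile function is the weighted mean of the group quantile functions, so
$$U(T)=\sum_{s<t}\alpha_s(T)\alpha_t(T)\,W_2(\nu_{T,s},\nu_{T,t})^2. \tag{1}$$

Throughout, $T_k$ is a uniformly random coalition of size $k$ and $G$ is a standard normal variable. For a family $(a_j)$, we write $\bar a_T=|T|^{-1}\sum_{j\in T}a_j$. Constants $C$ depend only on $m$ and $K$, and constants $c>0$ are absolute.

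### 2.2 Aggregation rules and main result

**Definition 2.1** (Rules of order $r$). *A rule of order $r$ is a real function of the counts and of the table $\{U(T):1\le|T|\le r\}$. It is* linear *if it has the form $w_0+\sum_T w_TU(T)$, with real coefficients that depend only on the counts. It is an* average *if, in addition, $w_0=0$, $w_T\ge0$ and $\sum_Tw_T=1$.*

For each of the three classes, take the infimum over rules $\widehat U$ of the supremum of $|\widehat U-U_2|$ over federations with parameters $d,m,K$. Denote the results by $\mathcal E^{\rm all}$, $\mathcal E^{\rm lin}$ and $\mathcal E^{\rm avg}$.

**Theorem 2.2** (Optimal accuracy). *For all $r\ge2$ and $d\ge4r$,*
$$\frac c{\sqrt r}\le\mathcal E^{\rm avg}\le\frac C{\sqrt r},\qquad \frac c{\sqrt{r\log r}}\le\mathcal E^{\rm lin}\le\frac C{\sqrt{r\log r}},\qquad \frac cr\le\mathcal E^{\rm all}\le\frac Cr .$$

The proof is assembled in Section 5.3.

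### 2.3 The Cramér companion metric

Anonymous (n.d.) also reports a Cramér disparity. For two groups with pooled cdfs $F_{T,0}$ and $F_{T,1}$, it is
$$H_2(T)=\alpha_0(T)\alpha_1(T)\int_0^1(F_{T,0}-F_{T,1})^2 .$$
This metric vanishes exactly when $U(T)$ does, but it behaves quite differently under our question.

**Proposition 2.3** (Four silos suffice for $H_2$). *For two groups, the counts and the values $H_2(T)$ with $|T|\le4$ determine $H_2([d])$.*

*Proof.* With $n_{T,s}=\sum_{j\in T}n_{j,s}$,
$$n_T^2\,n_{T,0}\,n_{T,1}\,H_2(T)=\int_0^1\big(n_{T,1}M_{T,0}[0,x]-n_{T,0}M_{T,1}[0,x]\big)^2dx .$$
The right side is a polynomial of degree at most four in the indicators $\mathbf 1\{j\in T\}$. By Möbius inversion, it is determined by its values on sets of size at most four. If a group is absent from the population, then $H_2([d])=0$. □

## 3 Averaging and extrapolation

### 3.1 The audit curve

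The *audit curve* is the sequence $u_k:=\mathbb E\,U(T_k)$. It starts at the mean local audit $u_1$ and ends at $u_d=U_2$. Put $\tau_k=1/k-1/d$.

**Proposition 3.1** (Gaussian form of the curve). *For every federation there are a measure $d\omega$ of total mass $m(m-1)$ and bounded measurable functions $\delta_\omega\in\mathbb R$ and $\sigma_\omega\in[0,C]$ such that $U_2=\int(\delta_\omega)_+\,d\omega$ and, for $1\le k\le d$,*
$$\Big|u_k-\int\mathbb E\big(\delta_\omega+\sigma_\omega\sqrt{\tau_k}\,G\big)_+\,d\omega\Big|\le\frac Ck. \tag{2}$$
*Moreover, $\mathbb E\,(U(T_k)-U_2)^2\le C/k$.*

In particular, the plain average $u_r$ has error at most $C/\sqrt r$. The remainder in (2) is much smaller than this bias, so extrapolation can afford large coefficients.

### 3.2 Chebyshev extrapolation

Let $\mathsf C_{L-1}$ be the Chebyshev polynomial of the second kind, given by $\mathsf C_{L-1}(\cos\theta)=\sin(L\theta)/\sin\theta$. Define weights $c_1,\dots,c_L$ by
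$$p_L(z):=\frac{z\,\mathsf C_{L-1}(\sqrt z)^2}{L^2}=\sum_{i=1}^Lc_iz^i. \tag{3}$$
For example, $L=3$ gives $(1,-8,16)/9$. For $L\le r\le d$, set
$$h=\lfloor r/L\rfloor,\qquad k_i=\Big\lceil\Big(\frac1{ih}+\frac1d\Big)^{-1}\Big\rceil\le r,\qquad \widehat U^{\rm lin}=\sum_{i=1}^Lc_i\,u_{k_i}.$$
The sizes $k_i$ are chosen so that $\tau_{k_i}$ is close to $1/(ih)$.

**Theorem 3.2** (Extrapolation error). *For $1\le L\le r\le d$,*
$$|\widehat U^{\rm lin}-U_2|\le C\Big(\frac1{\sqrt{rL}}+\frac{6^L}{rL}\Big).$$
*For $r\ge2$ and $L=\lceil\frac12\log_6r\rceil$, the error is at most $C/\sqrt{r\log r}$. The same bounds hold in root mean square if each $u_{k_i}$ is replaced by the mean of $h$ independent random audits of size $k_i$. This uses at most $r$ audits in total.*

Both results are proved in Appendix B.

## 4 Certifying disparity from balanced blocs

For a partition $\Pi$ of $[d]$ into coalitions, called *blocs*, define
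$$B(\Pi):=\sum_{T\in\Pi}\frac{n_T}n\Big(U(T)+\frac12\sum_s|\alpha_s(T)-\alpha_s|\Big).$$
The second term charges a bloc for having an unrepresentative demographic composition. Without it, blocs that separate the groups could hide the disparity. The counts determine this charge, so $B(\Pi)$ requires only one audit per bloc.

**Theorem 4.1** (Bloc certificate). *Every partition satisfies $U_2\le B(\Pi)$. For $1\le r\le d$, some partition into blocs of at most $r$ silos satisfies*
$$B(\Pi)\le U_2+\frac{2400\,mK}{r}.$$

Consequently, the minimum of $B(\Pi)$ over such partitions is a rule of order $r$ that never understates the disparity and has error $O(mK/r)$.

*Proof of the first assertion.* Let $w_T=n_T/n$, let $\lambda_T$ be the barycenter of bloc $T$, and put $\lambda=\sum_Tw_T\lambda_T$. For each group $s$, we couple
$$\alpha_s\nu_s=\sum_Tw_T\alpha_s(T)\nu_{T,s}\qquad\text{with}\qquad\alpha_s\lambda=\sum_Tw_T\alpha_s\lambda_T .$$
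Within bloc $T$, use an optimal coupling of $\nu_{T,s}$ and $\lambda_T$, with mass $w_T\min\{\alpha_s(T),\alpha_s\}$. This leaves mass $\sum_Tw_T(\alpha_s(T)-\alpha_s)_+$ on each side, which can be coupled at cost at most one per unit. Summing over $s$ gives $U_2\le\sum_s\alpha_sW_2(\nu_s,\lambda)^2\le B(\Pi)$. □

The second assertion is proved in Appendix C. The excess disparity of a bloc is controlled by its errors on group masses and on the hinge functions $z\mapsto(z-t)_+$. Any collection of silos, however large, can be halved so that all these quantities are balanced to within the weight of $O(m)$ silos. Repeated halving gives the partition.

## 5 Indistinguishable federations

Call a federation *balanced* if only groups 0 and 1 occur and all counts $n_{j,0},n_{j,1}$ equal one fixed number. Our lower bounds use only balanced federations. They therefore persist when silo membership is independent of the sensitive attribute.

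### 5.1 Identical tables

**Theorem 5.1.** *Let $r\ge1$ and $d\ge2r$. There are two balanced federations with the same value of $U(T)$ for every $|T|\le r$, such that one has $U_2=0$ and the other has $U_2\ge3/(256r)$.*

### 5.2 Identical curves

**Theorem 5.2.** *Let $r\ge2$ and $d\ge4r$. There are two balanced federations with exactly the same values $u_1,\dots,u_r$ whose population disparities differ by at least $c/\sqrt{r\log r}$.*

Thus even a nonlinear fit to the exact audit curve cannot improve on Theorem 3.2. The faster rate of Theorem 4.1 uses information that is lost when audits of the same size are averaged. Theorems 5.1 and 5.2 are proved in Appendix D.

### 5.3 Proof of Theorem 2.2

The upper bounds are Proposition 3.1, Theorem 3.2 and Theorem 4.1. Theorem 5.1 gives $\mathcal E^{\rm all}\ge3/(512r)$.

Consider a linear rule with worst-case error $\mathcal E$. Relabeling the silos of a balanced federation changes neither $U_2$ nor the counts, and hence leaves the coefficients unchanged. Averaging over all relabelings gives
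$$\Big|w_0+\sum_{k=1}^r\bar w_ku_k-U_2\Big|\le\mathcal E,\qquad\bar w_k:=\sum_{|T|=k}w_T. \tag{4}$$
Applying (4) to both federations of Theorem 5.2 proves the lower bound on $\mathcal E^{\rm lin}$.

For averages, let $\theta=\lfloor d/2\rfloor/d$. Give group 1 the law $\theta\delta_0+(1-\theta)\delta_1$ in every silo. Give group 0 the score 0 in the first $\theta d$ silos and the score 1 elsewhere. Then $U_2=0$ and $4U(T)=|\bar a_T|\le1$, where $a_j=\mathbf 1\{j\le\theta d\}-\theta$.

For $k\le d/4$, the variance of $\bar a_{T_k}$ is at least $\theta(1-\theta)\tau_k\ge1/(6k)$. Using $|\bar a_T|\ge\bar a_T^2$ and the normal approximation of Lemma A.1,
$$4u_k\ge\max\Big\{\frac1{6k},\ \frac1{\sqrt{3\pi k}}-\frac8k\Big\}\ge\frac c{\sqrt k}.$$
For an average, $(\bar w_k)$ is a probability vector and $w_0=0$. Hence (4) yields $\mathcal E\ge c/\sqrt r$. □

## 6 Discussion and limitations

**Information and search.** Theorem 4.1 describes what the table determines. Any proposed partition can be checked with one audit per bloc, but exhaustive minimization consults every coalition of size at most $r$. We do not know whether polynomially many adaptively chosen audits attain the rate $1/r$.

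**Theoretical scope.** The rates are worst-case statements for one-dimensional scores and fixed $m$ and $K$. The lower bounds use discrete scores, and faster rates may hold when densities are bounded away from zero. Coalitions pool their records without reweighting them. We have not optimized constants, and we report no experiments.

**Choice of metric.** The Wasserstein and Cramér disparities test the same parity condition. Proposition 2.3 and Theorem 5.1 give a reason to report the Cramér value when only small joint audits are possible.

**Conclusion.** The gap between local and population audits closes at rate $1/r$ as coalitions grow. Every linear way of combining the audits loses a polynomial factor in this rate.

## Broader Impact Statement

Bloc certificates let a regulator bound a population disparity from published audit values. They provide no privacy guarantee, since the audits of overlapping coalitions can reveal information about their members. They also assume honest reporting and address only score-level demographic parity.

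## References

D. Alvarez-Melis, N. Fusi, L. Mackey, and T. Wagner. Budget-constrained bounds for mini-batch estimation of optimal transport. arXiv:2210.13630, 2022.

A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.

Anonymous. Federated measurement of demographic disparities from quantile sketches. Manuscript under review, n.d.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37:1–57, 1914.

S. Bobkov and M. Ledoux. *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*. Memoirs of the AMS, 2019.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

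L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172, 2020.

J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *IEEE MILCOM*, 1991.

K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval, and N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

F. Genans and O. Wintenberger. Geometry-aware optimal transport: Fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335, 2026.

L. Goldstein. $L^1$ bounds in normal approximation. *Annals of Probability*, 35:1888–1930, 2007.

L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7:935–952, 1997.

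F. Hamman and S. Dutta. Demystifying local and global fairness trade-offs in federated learning using partial information decomposition. In *ICLR*, 2024.

J. Jiao, Y. Han, and T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, version of 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

C. Vauthier, Q. Mérigot, and A. Korba. Highly data parallelizable estimation of the sliced-Wasserstein distance using cumulative distribution functions. arXiv:2606.30310, 2026.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

G. Wang, A. Payani, M. Lee, and R. Kompella. Mitigating group bias in federated learning: Beyond local fairness. arXiv:2305.09931, 2023.

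## A Technical lemmas

### A.1 Normal approximation without replacement

The following lemma is a version of a bound of Goldstein (2007). We include a proof because the absence of any lower bound on the variance matters.

**Lemma A.1.** *Let $a_1,\dots,a_d$ sum to zero, with $|a_j|\le a_{\max}$, and put $\sigma^2=\sum_ja_j^2/(d-1)$. Then $\bar a_{T_k}$ has variance $\sigma^2\tau_k$, and every 1-Lipschitz function $\phi$ satisfies*
$$\big|\mathbb E\phi(\bar a_{T_k})-\mathbb E\phi(\sigma\sqrt{\tau_k}\,G)\big|\le8a_{\max}/k .$$

*Proof.* The variance formula is the usual one for sampling without replacement. Let $Y=\sum_{j\in T_k}a_j$ and $v=\operatorname{Var}Y$. We may assume $v>0$, so that $k<d$. By scaling, it suffices to prove $|\mathbb E\phi(Y)-\mathbb E\phi(\sqrt vG)|\le8a_{\max}$. The Stein equation
$$vf'(y)-yf(y)=\phi(y)-\mathbb E\phi(\sqrt vG)$$
has a solution whose derivative is $(2/v)$-Lipschitz (Chen et al., 2011, Lemma 2.4, rescaled).

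Realize $T_k$ as the first $k$ entries of a random permutation. Let $Y_{ij}$ be the sum over the first $k-1$ entries other than $i$ and $j$. The two index sets differ in at most three elements, so $|Y_{ij}-Y|\le3a_{\max}$.

We have $Y=d^{-1}\sum_{i\in T_k,\,j\notin T_k}(a_i-a_j)$. With $\eta=\mathbb P(1\in T_k,\,2\notin T_k)/d$, it follows that
$$\mathbb E[Yf(Y)]=\eta\sum_{i<j}(a_i-a_j)\,\mathbb E[f(Y_{ij}+a_i)-f(Y_{ij}+a_j)]=\eta\sum_{i<j}(a_i-a_j)^2\,\mathbb Ef'(Y_{ij}+\Theta_{ij}),$$
where $\Theta_{ij}$ is independent and uniform between $a_i$ and $a_j$. The same identity for $f(y)=y$ gives $v=\eta\sum_{i<j}(a_i-a_j)^2$. Since $|Y_{ij}+\Theta_{ij}-Y|\le4a_{\max}$, we obtain $|\mathbb E[vf'(Y)-Yf(Y)]|\le v\cdot(2/v)\cdot4a_{\max}$. □

### A.2 Undoing Gaussian smoothing

**Lemma A.2.** *The weights in (3) satisfy $\sum_ic_i=1$ and $\sum_i|c_i|\le6^L/L^2$. For all $\delta\in\mathbb R$ and $\sigma\ge0$,*
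$$0\le\sum_{i=1}^Lc_i\,\mathbb E\big(\delta+\sigma G/\sqrt i\big)_+-\delta_+\le\sigma/L .$$

*Proof.* Since $\mathsf C_{L-1}(1)=L$, we have $p_L(1)=1$. The recurrence $\mathsf C_{i+1}=2x\mathsf C_i-\mathsf C_{i-1}$ shows that the absolute coefficients of $\mathsf C_i$ sum to at most $(1+\sqrt2)^i$. The coefficient bound follows from $(1+\sqrt2)^2<6$.

For the last claim, the case $\sigma=0$ is immediate, and otherwise we rescale to $\sigma=1$. We use the identities
$$\mathbb E(\delta+G/\sqrt i)_+-\delta_+=\int_{|\delta|}^\infty\mathbb P(G>\sqrt i\,y)\,dy,\qquad \mathbb P(G>y)=\frac1\pi\int_0^{\pi/2}e^{-y^2/(2\sin^2\theta)}d\theta .$$
The second holds for $y\ge0$ and is due to Craig (1991). The quantity to be bounded therefore equals
$$\frac1\pi\int_0^{\pi/2}\!\!\int_{|\delta|}^\infty p_L\big(e^{-y^2/(2\sin^2\theta)}\big)\,dy\,d\theta .$$
Because $p_L\ge0$ on $[0,1]$, it lies between $0$ and $\pi^{-1}\int_0^\infty p_L(e^{-y^2/2})\,dy$.

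The bound $|\mathsf C_{L-1}(x)|\le\min\{L,(1-x^2)^{-1/2}\}$ gives $p_L(z)\le\min\{1,z/(L^2(1-z))\}$. Hence $p_L(e^{-y^2/2})\le\min\{1,2/(Ly)^2\}$. The integral of this function is $2\sqrt2/L$, and $2\sqrt2<\pi$. □

## B Proofs for averaging and extrapolation

*Proof of Proposition 3.1.* For laws on $[0,1]$, Theorem 2.11 of Bobkov & Ledoux (2019) states that
$$W_2(\mu,\nu)^2=2\iint_{0<x<y<1}\big[(F_\mu(x)-F_\nu(y))_++(F_\nu(x)-F_\mu(y))_+\big]\,dx\,dy. \tag{5}$$
Let $\omega=(s,t,x,y)$ range over ordered pairs $s\ne t$ and over $0<x<y<1$, with measure $2\,dx\,dy$ for each pair. Rescale the counts so that $\max_jn_j=1$, and define
$$\xi_j^\omega=\big(n_j,\ n_{j,s},\ n_{j,t},\ M_{j,s}[0,x],\ M_{j,t}[0,y]\big),\qquad \Phi(z_1,\dots,z_5)=\frac{z_3z_4-z_2z_5}{z_1^2}.$$
Equations (1) and (5) give
$$U(T)=\int\Phi(\bar\xi_T^\omega)_+\,d\omega. \tag{6}$$
This remains true when a group is absent from $T$, since its terms vanish.

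All the vectors lie in the box $[1/K,1]\times[0,1]^4$, on which the first and second derivatives of $\Phi$ are bounded by $C$. Fix $\omega$ and let $\bar\xi$ be the mean over all silos. Put $\delta_\omega=\Phi(\bar\xi)$ and $a_j=\nabla\Phi(\bar\xi)\cdot(\xi_j-\bar\xi)$. Then $\sum_ja_j=0$ and $|a_j|\le C$.

Since $\mathbb E|\bar\xi_{T_k}-\bar\xi|^2\le C/k$, Taylor's formula gives
$$\mathbb E\big|\Phi(\bar\xi_{T_k})-\delta_\omega-\bar a_{T_k}\big|\le C/k .$$
Apply Lemma A.1 to $\phi(z)=(\delta_\omega+z)_+$, let $\sigma_\omega$ be the value of $\sigma$ there, and integrate over $\omega$. This proves (2).

Finally, (6) gives $|U(T_k)-U_2|\le C\int|\bar\xi^\omega_{T_k}-\bar\xi^\omega|\,d\omega$. Minkowski's inequality yields the second-moment bound. □

*Proof of Theorem 3.2.* Let $\kappa_i=(1/(ih)+1/d)^{-1}$. Since $ih\le d$, we have $k_i\ge\kappa_i\ge ih/2$. Therefore
$$0\le\frac1{ih}-\tau_{k_i}=\frac1{\kappa_i}-\frac1{k_i}\le\frac4{(ih)^2},\qquad\text{so}\qquad\big|\sqrt{\tau_{k_i}}-(ih)^{-1/2}\big|\le\frac4h .$$
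By (2), $u_{k_i}$ is within $C/h$ of $\int\mathbb E(\delta_\omega+\sigma_\omega G/\sqrt{ih})_+\,d\omega$. Lemma A.2, applied with $\sigma=\sigma_\omega/\sqrt h$, gives
$$|\widehat U^{\rm lin}-U_2|\le\frac C{L\sqrt h}+\frac{C\,6^L}{L^2h}.$$
The first claim follows from $h\ge r/(2L)$. The second follows because $6^L\le6\sqrt r$ for the stated $L$.

A mean of $h$ independent audits estimates $u_{k_i}$ with root mean square error at most $C/\sqrt{k_ih}\le C'/h$. These errors contribute another term of order $6^L/(L^2h)$. □

## C Proofs for the bloc certificate

Rescale the counts so that $\max_jn_j=1$, and hence $n\ge d/K$. For a tuple $\mu=(\mu_s)_{s\in\mathcal S}$ of signed measures on $[0,1]$, define
$$\|\mu\|:=\sum_s\max\Big\{|\mu_s[0,1]|,\ \sup_{0\le t\le1}\Big|\int(z-t)_+\,d\mu_s(z)\Big|\Big\}.$$
For nonnegative measures, this is the total mass.

**Lemma C.1** (Hinge functions control the audit). *Every coalition satisfies $U(T)\le U_2+7\|P_T-P\|$.*

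*Proof.* Let $\lambda$ be the population barycenter, and fix a group $s$ present in $T$. Kantorovich duality (Villani, 2009, Theorem 5.10) provides a continuous $\psi$ with $\int\psi\,d\lambda=0$ such that $\phi_s(z)=\min_{y\in[0,1]}\{(z-y)^2-\psi(y)\}$ satisfies
$$\int\phi_s\,d\nu_{T,s}=W_2(\nu_{T,s},\lambda)^2,\qquad\int\phi_s\,d\nu_s\le W_2(\nu_s,\lambda)^2 .$$
The function $(z^2-\phi_s(z))/2$ is convex with slopes in $[0,1]$. Thus, for a positive measure $\rho$ of mass at most one,
$$\phi_s(z)=\phi_s(0)+2\int_0^1(z-t)_+\,dt-2\int(z-t)_+\,\rho(dt).$$
Also, $\phi_s$ is 2-Lipschitz and its $\nu_{T,s}$-mean lies in $[0,1]$, so $|\phi_s(0)|\le3$. Setting $\phi_s=0$ for absent groups, we obtain
$$U(T)\le\sum_s\int\phi_s\,dP_{T,s}\le\sum_s\int\phi_s\,dP_s+7\|P_T-P\|\le U_2+7\|P_T-P\|.\qquad\square$$

**Lemma C.2** (Balanced halving). *For every $J\subseteq[d]$ there are signs $\epsilon_j\in\{-1,1\}$ with $\|\sum_{j\in J}\epsilon_jM_j\|\le40m$ and $|\sum_{j\in J}\epsilon_j|\le40m$.*

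*Proof.* Start from $x=0\in[-1,1]^J$. Call $j$ *free* if $|x_j|<1$. While the number $N$ of free coordinates is at least $8m$, perform the following step.

Let $\ell=\lfloor N/(8m)\rfloor$, so that $\ell\ge N/(16m)$. Put $\Lambda_s=\sum_{j\text{ free}}M_{j,s}$ and let $N_s$ be its mass. Then $\sum_sN_s\le N$. As knots for group $s$, take the points $i/\ell$ for $0\le i\le\ell$ and, if $N_s>0$, the $i/\ell$-quantiles of $\Lambda_s/N_s$ for $0<i<\ell$. There are at most $2\ell$ knots. Each open cell between consecutive knots has length at most $1/\ell$ and $\Lambda_s$-mass at most $N_s/\ell$.

Consider the points $x'\in[-1,1]^J$ that agree with $x$ on the nonfree coordinates, and write $\mu=\sum_j(x'_j-x_j)M_j$. Impose the following linear equations:

- $\sum_j(x'_j-x_j)=0$;
- $\mu_s[0,1]=0$ for each group $s$;
- $\int(z-t)_+\,d\mu_s=0$ for each group $s$ and each of its knots $t$.

There are at most $m(2\ell+1)+1\le N/2$ equations, and $x$ satisfies them. A vertex $x'$ of the resulting polytope therefore has at most $N/2$ free coordinates. Move to such a vertex.

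To bound $\|\mu\|$, let $t=(1-\theta)t'+\theta t''$ lie between consecutive knots $t'<t''$. The function
$$z\mapsto(1-\theta)(z-t')_++\theta(z-t'')_+-(z-t)_+$$
vanishes outside $(t',t'')$ and takes values in $[0,1/(4\ell)]$. Since $|\mu_s|\le2\Lambda_s$,
$$\|\mu\|\le\sum_s\frac{2N_s}\ell\cdot\frac1{4\ell}\le\frac N{2\ell^2}\le\frac{128m^2}N .$$

The values of $N$ at least halve from one step to the next, and each is at least $8m$. The increments therefore have total norm at most $32m$, while $\sum_jx_j$ stays zero. Finally, round each of the fewer than $8m$ free coordinates to a nearest sign. This adds at most $8m$ to both quantities. □

*Proof of the second assertion of Theorem 4.1.* Put $D=40m$. If $r<2D$, the singleton partition works because $B(\Pi)\le2$.

Otherwise, let $R$ be the smallest power of two with $d/R\le r/2$. Then $R<4d/r$. Split $[d]$ recursively into $R$ parts, using the signs of Lemma C.2. Each split halves the error inherited from the parent and adds at most $D/2$. Every part $T$ therefore satisfies
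$$\|M_T-M/R\|\le D,\qquad\big||T|-d/R\big|\le D .$$
In particular, $|T|\le r$ and $|n_T-n/R|\le D$. Discard any empty parts. The identity
$$n_T(P_T-P)=(M_T-M/R)+(n/R-n_T)P$$
gives $n_T\|P_T-P\|\le2D$. The composition charge of $T$ is at most $\frac12\|P_T-P\|$. By Lemma C.1,
$$B(\Pi)-U_2\le\frac{15}2\cdot\frac{2DR}n\le\frac{60DK}r=\frac{2400\,mK}r.\qquad\square$$

## D Proofs for the indistinguishable federations

### D.1 Building blocks

A *profile* is a set function of the form $V(T)=W_2(\nu_{T,0},\nu_{T,1})^2$ for some balanced federation. By (1), that federation has $U(T)=V(T)/4$. For $0\le a\le d$, write
$$x_a(T)=\frac{|T\cap\{1,\dots,a\}|}{|T|}.$$

**Lemma D.1.** *The following are profiles.*

1. *$\bar e_T$, for any $e_1,\dots,e_d\in[0,1]$. In particular, constants in $[0,1]$ are profiles.*
2. *$\sum_{a=0}^d\rho_a|x_a(T)-\theta|-\bar e_T$, for any probability vector $\rho$ and any $\theta\in[0,1]$, with suitable $e_j\in[0,1]$ depending on $\rho$.*
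3. *$\psi(x_b(T))+\gamma_\psi$, for any $b$ and any convex 1-Lipschitz $\psi$ on $[0,1]$ with $\psi(0)=0$, where $\gamma_\psi=\frac14\int_0^1(1-\psi')^2\in[0,1]$.*
4. *$\ell^{-3}(V_1+\dots+V_\ell)$, for any profiles $V_1,\dots,V_\ell$.*

*Proof.* For item 1, take $\nu_{j,0}=\delta_0$ and $\nu_{j,1}=\delta_{\sqrt{e_j}}$.

For items 2 and 3, note that a law $\mu$ with quantile function $Q$ satisfies
$$W_2\big(\mu,\,x\delta_0+(1-x)\delta_1\big)^2=\int_0^xQ^2+\int_x^1(1-Q)^2. \tag{7}$$
Substitute $Q^2=Q-Q(1-Q)$ and $(1-Q)^2=(1-Q)-Q(1-Q)$. The right side becomes the $W_1$ distance between the two laws minus $\int Q(1-Q)$, that is,
$$\int_0^1|F_\mu(z)-x|\,dz-\int z(1-z)\,d\mu(z). \tag{8}$$

For item 2, let $y_j=\sum_{a<j}\rho_a$ for $0\le j\le d+1$. Take $\nu_{j,0}=\delta_{y_j}$ and $\nu_{j,1}=\theta\delta_0+(1-\theta)\delta_1$. The cdf of $\nu_{T,0}$ equals $x_a(T)$ on $[y_a,y_{a+1})$, an interval of length $\rho_a$. Formula (8) gives the claim with $e_j=y_j(1-y_j)$.

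For item 3, take $\nu_{j,0}=\delta_0$ for $j\le b$ and $\nu_{j,0}=\delta_1$ otherwise. Let every $\nu_{j,1}$ have quantile function $Q=(1+\psi')/2$. With $x=x_b(T)$, the right side of (7) is $\int_0^1(1-Q)^2+\int_0^x(2Q-1)=\gamma_\psi+\psi(x)$.

For item 4, rescale the scores of the $i$th federation into $[(i-1)/\ell,i/\ell]$ and give them mass $1/\ell$ in every silo and group. The monotone coupling matches these blocks in order. □

In the constructions below, every $\psi$ is piecewise linear with rational breakpoints, and $\theta$ is rational. All laws then have finitely many atoms with rational masses, so the federations can be realized by finite datasets with equal counts.

### D.2 Proof of Theorem 5.1

Let $b=\lfloor d/(2r)\rfloor$ and $q=b/d$, so that $1/4\le rq\le1/2$. Put $\psi^{(0)}(x)=|x-q|-q$. Obtain $\psi^{(1)}$ by replacing $\psi^{(0)}$ on $[0,1/r]$ with its chord, which has slope $1-2rq$. Both functions are convex and 1-Lipschitz. Their constants in Lemma D.1(3) are $q$ and $rq^2$, respectively.

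Using Lemma D.1(4), combine the first profile with the constant $0$ and the second with the constant $q-rq^2$. This gives balanced federations with
$$32\,U^{(i)}(T)=q+\psi^{(i)}(x_b(T)),\qquad i=0,1 .$$
If $|T|\le r$, then $x_b(T)$ is either $0$ or at least $1/r$, so the audits coincide. For the population, $x_b([d])=q$. Hence $U_2^{(0)}=0$, while $32\,U_2^{(1)}=2q(1-rq)\ge3/(8r)$. □

### D.3 Proof of Theorem 5.2

Theorem 5.1 covers any bounded range of $r$, so we may assume that $r$ exceeds a large absolute constant. Set
$$L=\lceil2\log_2r\rceil+3,\qquad N=\Big\lfloor\frac d{64}\sqrt{L/r}\Big\rfloor,\qquad a_0=\lfloor d/2\rfloor,\qquad\theta=a_0/d .$$
As $r\to\infty$, we have $N/d\to0$ and $N/L^3\to\infty$, uniformly in $d\ge4r$. In particular, we may assume $8N+1\le d/8$.

**Step 1: matching moments.** Bernstein (1914) proved that, for an absolute $\beta>0$, every polynomial of degree at most $L$ differs from $|x|$ by at least $\beta/L$ somewhere on $[-1,1]$. We first transfer this bound to the grid $\{i/N:|i|\le N\}$.

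Suppose that a polynomial $p$ of degree at most $L$ has error $\eta\le1$ on the grid. Markov's inequality $\|p'\|_\infty\le L^2\|p\|_\infty$ gives $\|p\|_\infty\le2+L^2\|p\|_\infty/(2N)$, and hence $\|p\|_\infty\le4$. It follows that $\beta/L\le\eta+(4L^2+1)/(2N)$. Thus $\eta\ge\beta/(2L)$ for large $r$.

By finite-dimensional duality, some signed measure on the grid has total variation norm one, annihilates polynomials of degree at most $L$, and integrates $|x|$ to at least $\beta/(2L)$. Its positive and negative parts each have mass $1/2$. Doubling them and rescaling the grid gives probability vectors $\rho^{(1)},\rho^{(0)}$ on $\{a_0-N,\dots,a_0+N\}$ with equal moments up to order $L$ and
$$\sum_a\big(\rho^{(1)}_a-\rho^{(0)}_a\big)\,|a/d-\theta|\ge\frac{\beta N}{Ld}\ge\frac c{\sqrt{r\log r}}. \tag{9}$$

**Step 2: the curves nearly agree.** For $k\le r$, the hypergeometric formula gives
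$$g_k(a):=\mathbb E|x_a(T_k)-\theta|=\sum_{i=0}^k\Big|\frac ik-\theta\Big|\binom ki\frac{(a)_i\,(d-a)_{k-i}}{(d)_k},$$
where $(a)_i$ is the falling factorial. Regard $g_k$ as a polynomial in a complex variable $a=v+\mathrm iw$ with $|a-a_0|\le8N$.

Since $|v-d/2|\le d/8$ and $k\le d/4$, each of the $k$ linear factors in a numerator has real part at least $d/8$. Its modulus is therefore at most its real part times $\exp(32w^2/d^2)$. Vandermonde's identity $\sum_i\binom ki(v)_i(d-v)_{k-i}=(d)_k$ then yields
$$|g_k(a)|\le\exp\big(32k(8N)^2/d^2\big)\le e^{L/2}\le2^L .$$
By Cauchy's estimates, on $|a-a_0|\le N$ the function $g_k$ is within $2^L\sum_{i>L}8^{-i}=4^{-L}/7$ of its Taylor polynomial of degree $L$ at $a_0$. The matched moments imply that
$$\Delta_k:=\sum_a\big(\rho^{(1)}_a-\rho^{(0)}_a\big)g_k(a)\qquad\text{satisfies}\qquad|\Delta_k|\le4^{-L}\le\frac1{64r^4}. \tag{10}$$

**Step 3: cancelling the remainder exactly.** We now build a correction that changes the mean audit at each size $k\le r$ by a prescribed amount and has no effect on the population.

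Let $b=\lfloor d/(4r)\rfloor$ and $q=b/d\in[1/(8r),1/(4r)]$. Put $X_k=|T_k\cap[b]|$, and define the $r\times r$ matrix
$$\mathsf A_{kl}=\mathbb P\big(x_b(T_k)=1/l\big)=\mathbb P(X_k=k/l).$$
In row $k$, the diagonal entry is $\mathbb P(X_k=1)$, and the other entries sum to at most $\mathbb P(X_k\ge2)$. We have $\mathbb EX_k=kq\le1/4$ and $\mathbb EX_k(X_k-1)\le k^2q^2$. Therefore
$$\mathbb P(X_k=1)-\mathbb P(X_k\ge2)\ge\mathbb E\big[X_k-\tfrac32X_k(X_k-1)\big]\ge\tfrac58kq\ge\frac1{16r}.$$
So $\mathsf A$ is strictly diagonally dominant. Examining a largest coordinate of $y$ shows that $\|\mathsf Ay\|_\infty\ge\|y\|_\infty/(16r)$ for every $y$. By (10), the system $\mathsf Ay=\Delta$ has a solution with $\|y\|_\infty\le1/(4r^3)$.

Define a sum of narrow tent functions,
$$\chi(x)=\sum_{l=1}^ry_l\,\big(1-r^2|x-1/l|\big)_+ .$$
Distinct fractions with denominators at most $r$ are at least $r^{-2}$ apart. Hence, for $k\le r$,
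$$\mathbb E\chi(x_b(T_k))=(\mathsf Ay)_k=\Delta_k. \tag{11}$$

Each tent is a combination of three hinges $(x-t)_+$, with coefficients $r^2,-2r^2,r^2$ and knots $t\ge1/r-1/r^2\ge q$. The absolute hinge coefficients in $\chi$ sum to at most $4r^3\|y\|_\infty\le1$. Separating the positive and negative coefficients, write $\chi=\psi^{(0)}-\psi^{(1)}$. Both functions are convex and 1-Lipschitz, and both vanish on $[0,q]$.

**Step 4: assembling the federations.** For $i=0,1$, use Lemma D.1(4) to combine four profiles:

- item 2, with $\rho^{(i)}$ and $\theta$;
- item 1, with the same numbers $e_j$ as in item 2;
- item 3, with $\psi^{(i)}$ and $b$;
- the constant $1-\gamma_{\psi^{(i)}}$.

The resulting balanced federations satisfy
$$256\,U^{(i)}(T)=1+\sum_a\rho^{(i)}_a|x_a(T)-\theta|+\psi^{(i)}(x_b(T)).$$
For every $k\le r$, equations (10) and (11) give
$$256\big(u^{(1)}_k-u^{(0)}_k\big)=\Delta_k-\mathbb E\chi(x_b(T_k))=0 .$$
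For the population, $x_a([d])=a/d$ and $\psi^{(i)}(q)=0$. By (9), $U_2^{(1)}-U_2^{(0)}\ge c/\sqrt{r\log r}$. □
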